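# Limit Sets of $G$-Stochastic Differential Equations with Unbounded Noise Gains and the Sharp Range of the Invariance Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

The invariance principle of Peng, Zhou, Lin and Mao says that a solution of a stochastic differential equation driven by a $G$-Brownian motion ($G$-SDE) approaches the kernel $Z$ of the dissipation term in a Lyapunov inequality. It assumes that the coefficients are locally bounded, uniformly in time. We determine how far this can be relaxed for the noise, by multiplying the diffusion coefficient by a continuous gain $k(t)\ge1$. For nondegenerate $G$, the principle holds for all systems with gain $k$ in dimension $d\ge2$ exactly when $\int_0^tk^2$ is uniformly continuous. In dimension one it holds exactly when $\int_t^{t+1}k^2$ is bounded. When the latter integrals are unbounded, we find all possible limit sets in every dimension: they are the compact connected sets whose locally extreme points lie in $Z$. Each is realized quasi-surely, from every initial state, with one scalar noise and a suitable dissipation term with kernel $Z$. The results include classical Itô equations.

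## 1. Introduction

LaSalle's principle [7] locates the limit set of a trajectory from a Lyapunov inequality. Mao [12] extended it to Itô equations. Later work produced stochastic Barbalat lemmas [17, 18], convergence theorems under almost sure integrability [9], and principles in which the generator may change sign [19]. The usual argument has two steps. The Lyapunov inequality shows that a trajectory spends a finite time away from $Z$. A uniform continuity estimate then rules out brief excursions.

Peng, Zhou, Lin and Mao [14] carried out this program for $G$-SDEs, whose volatility is uncertain. Their second step uses bounds on the coefficients that are uniform in time. Since they use the noise as a control, it is natural to let its intensity vary. We therefore consider
$$
dx(t)=f(x(t),t)\,dt+k(t)\,g(x(t),t)\,dB(t)+h(x(t),t)\,d\langle B\rangle(t),\qquad x(0)=x_0\in\mathbb R^d. \tag{1}
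$$
Here $B$ is a nondegenerate $G$-Brownian motion, and the *gain* $k:\mathbb R_+\to[1,\infty)$ is continuous.

We call (1) *admissible with kernel $Z$* if two conditions hold. First, $f,g,h$ are locally bounded and locally Lipschitz in $x$, uniformly in $t$. Second, $\mathcal LV\le\gamma(t)-\eta(x)$ for a radially unbounded $V\ge0$, an integrable $\gamma$, and a continuous $\eta\ge0$ with $\mathrm{Ker}(\eta)=Z$. Let $\Lambda$ be the set of limit points of $x(t)$ as $t\to\infty$. For bounded $k$, the main theorem of [14] gives $\Lambda\subset Z$ quasi-surely (q.s.).

We ask for which gains this remains true, and what replaces it otherwise. Sharp conditions on the noise intensity are known for state-independent perturbations of a single stable equilibrium [1]. We know of no necessary and sufficient condition for the invariance principle, and of no description of the limit sets when it fails, even for classical Brownian motion.

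Section 2 gives the precise assumptions. Section 3 proves a steering theorem for $G$-martingales, which is our main tool. Section 4 proves the two main results. To state them, define the *concentration* of the gain by
$$
\kappa=\lim_{T\downarrow0}\ \sup_{t\ge0}\int_t^{t+T}k(s)^2\,ds\in[0,\infty].
$$
Thus $\kappa=0$ means that $\int_0^tk^2$ is uniformly continuous, and $\kappa<\infty$ means that $\sup_t\int_t^{t+1}k^2<\infty$. Every gain that tends to infinity, however slowly, has $\kappa=\infty$.

A *continuum* is a nonempty compact connected set. A point $p$ of a compact set $K$ is *locally extreme* if, for some $r>0$, it is not a convex combination of points $y\in K$ with $0<|y-p|\le r$.

**Theorem 1.1 (Limit sets).**

1. *For every gain, every admissible system with kernel $Z$, and every $x_0$, quasi-surely $\Lambda$ is a continuum whose locally extreme points all lie in $Z$.*
2. *Let $k$ be any gain with $\kappa=\infty$. Let $Z\subset\mathbb R^d$ be closed, and let $K$ be a continuum whose locally extreme points all lie in $Z$. Then there is an admissible system with gain $k$ and kernel $Z$ such that $\Lambda=K$ q.s. for every $x_0$. It has $h=0$ and uses only one component of $B$.*

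For part 1 we test the solution against functions that are convex near $\Lambda$. For part 2 we use short bursts of noise. Each burst scatters the state over a thin neighborhood of $K$ and then returns it close to $Z$. The return is possible because locally convex functions attain their maximum over $K$ on $Z$. The main work is to do this for all volatilities at once, with one noise and a $C^{2,1}$ Lyapunov function.

**Theorem 1.2 (Sharp threshold).** *Fix $d$ and a gain $k$. The conclusion $\Lambda\subset Z$ q.s. holds for all admissible systems in $\mathbb R^d$ with gain $k$, and all $x_0$, if and only if*
$$
\kappa<\infty\quad\text{when }d=1,\qquad\qquad \kappa=0\quad\text{when }d\ge2.
$$

Sufficiency of $\kappa=0$ is a routine extension of the argument in [12, 14]. The new points are necessity and the dependence on dimension. A scalar continuous martingale with bounded quadratic variation stays near its starting point with positive probability. A planar one can cross an annulus with certainty by moving tangentially, a known effect described in [6, Example 1.8].

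Section 5 gives examples, and Section 6 concludes. Two technical proofs are in the Appendix.

## 2. Preliminaries

Let $B$ be an $m$-dimensional $G$-Brownian motion with $G(A)=\frac12\max_{\Theta\in\Gamma}\mathrm{tr}(\Theta A)$. Nondegeneracy means that $\Gamma$ is a compact convex set of positive definite matrices. A singleton $\Gamma$ gives classical Brownian motion.

Let $\mathcal Q$ be the family of probability measures representing the $G$-expectation. An event holds q.s. if it holds almost surely under every $Q\in\mathcal Q$. Under each $Q$, the process $B$ is a continuous martingale with $d\langle B\rangle/dt\in\Gamma$, and $G$-integrals agree with Itô integrals. Every Wiener law with constant covariance in $\Gamma$ belongs to $\mathcal Q$. See [3, 13].

We use the following notation:

- $\mathbb B(p,r)$ is the closed ball with center $p$ and radius $r$.
- $S^r=\{x:\mathrm{dist}(x,S)\le r\}$.
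- $u_e$ and $u_{ee}$ are the first and second derivatives of $u$ along a unit vector $e$.

Admissibility consists of the next two assumptions.

**Assumption 2.1.** The functions $f,g,h$ are continuous. On each ball they are bounded and Lipschitz in $x$, uniformly in $t\ge0$. The components $h^1,\dots,h^d$ are symmetric $m\times m$ matrices.

**Assumption 2.2.** There are $V\in C^{2,1}(\mathbb R^d\times\mathbb R_+;\mathbb R_+)$, $\gamma\in L^1(\mathbb R_+;\mathbb R_+)$ and $\eta\in C(\mathbb R^d;\mathbb R_+)$ such that $\mathrm{Ker}(\eta)=Z$, $\inf_tV(x,t)\to\infty$ as $|x|\to\infty$, and
$$
\mathcal LV:=V_t+f\cdot\nabla V+G\Big(k^2g^\top\nabla^2V\,g+2\sum_lV_{x_l}h^l\Big)\le\gamma(t)-\eta(x).
$$

Since $k$ is bounded on bounded intervals, (1) has a unique solution up to explosion [10, 14]. The first step of the usual argument holds for every gain.

**Lemma 2.3.** *Quasi-surely, the solution of an admissible system is global and bounded, and $\int_0^\infty\eta(x(t))\,dt<\infty$. In particular, $\Lambda$ is a continuum, and the solution spends a finite time in each compact set disjoint from $Z$.*

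**Proof.** Under each $Q$, Itô's formula shows that $V(x(t),t)+\int_0^t\eta(x(s))\,ds+\int_t^\infty\gamma(s)\,ds$ is a nonnegative local supermartingale up to explosion. Its paths are therefore almost surely bounded. This bounds both $x$ and the integral. The limit set of a bounded continuous path is a continuum. ∎

We also need a local form of Bauer's maximum principle [2].

**Lemma 2.4.** *If $\psi$ is locally convex on a neighborhood of a nonempty compact set $K$, then $\max_K\psi$ is attained at a locally extreme point of $K$.*

**Proof.** Choose a maximizer $p$ of largest norm, and a ball about $p$ on which $\psi$ is convex. Suppose $p$ is a combination, with positive weights summing to one, of other points of $K$ in this ball. Then all of them are maximizers, and one has larger norm than $p$. This is a contradiction. ∎

Finally, $k$ is locally bounded, so the definition of $\kappa$ gives the following fact:
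$$
\text{if }0<a<\kappa,\text{ there are arbitrarily short and late intervals }I\text{ with }\int_Ik^2=a. \tag{2}
$$

## 3. $G$-Martingale Steering Theorem

All our constructions use only the first component of $B$. In them we may take $m=1$ and $G(r)=\frac12(\overline\sigma^2r^+-\underline\sigma^2r^-)$, with $0<\underline\sigma\le\overline\sigma$.

Fix $D=\mathbb B(0,R)$ and an open set $U\subset D$. Let $\mathcal C$ be the class of nonnegative continuous functions on $\mathbb R^d$ that are constant outside some compact subset of $\operatorname{int}D$.

**Definition 3.1.** A *move in $U$* is a pair $\sigma\in C_c^\infty(U\times(0,1);\mathbb R^d)$, $v\in C^\infty(\mathbb R^d\times[0,1])$ such that each $v(\cdot,s)$ lies in $\mathcal C$, $v$ is independent of $s$ near $s=0$ and $s=1$, and
$$
v_s+G(\sigma^\top\nabla^2v\,\sigma)\le0. \tag{3}
$$
For smooth $w,u\in\mathcal C$, we write $w\rightsquigarrow u$ if some move in $U$ has $v(\cdot,0)=w$ and $v(\cdot,1)=u$.

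The relation $w\rightsquigarrow u$ holds whenever $w\ge u$: take $\sigma=0$ and interpolate. It is transitive, since two moves can be run consecutively at double speed with $\sigma$ multiplied by $\sqrt2$.

Let $C\subset U$ be a closed ball and $e$ a unit vector. For continuous $u$, define $T_{C,e}u$ by replacing $u$, on each chord of $C$ parallel to $e$, with its convex envelope on that chord. Outside $C$ we leave $u$ unchanged.

The result is continuous. Indeed, the chords vary continuously, and convexification on an interval preserves continuity and endpoint values and is nonexpansive in the supremum norm. The operator $T_{C,e}$ is monotone and commutes with adding constants.

**Proposition 3.2.** *For every smooth $u\in\mathcal C$ and $\varepsilon>0$, there is a smooth $w\in\mathcal C$ with $w\rightsquigarrow u$ and $w\le T_{C,e}u+\varepsilon$.*

The proof is in Appendix 7.1. Iterating the proposition gives the steering theorem.

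**Theorem 3.3 (Steering).** *Let $u\in\mathcal C$ be smooth with $u\le1$. There is a locally convex function $\psi$ on $U$, with $0\le\psi\le u$, that has the following property. For every compact $S\subset U$ and $\varepsilon\in(0,1)$, there is $w\rightsquigarrow u$ with $w\le\psi+\varepsilon$ on $S$ and $w\le2$ on $\mathbb R^d$.*

**Proof.** Take all closed balls in $U$ with rational center and radius, and a countable dense set of directions containing the coordinate directions. List the corresponding operators as $T_1,T_2,\dots$, each occurring infinitely often. Put $u_0=u$ and $u_n=T_nu_{n-1}$. These continuous functions decrease to a function $\psi\ge0$.

On every chord of a listed ball in a listed direction, $\psi$ is a limit of convex functions, and so is convex. Being bounded and locally convex in each coordinate, $\psi$ is locally Lipschitz in $U$. By density of the directions, it is locally convex. Dini's theorem gives $u_n\le\psi+\varepsilon/2$ on $S$ for large $n$.

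Put $w_0=u$. By Proposition 3.2, choose $w_n\rightsquigarrow w_{n-1}$ with $w_n\le T_nw_{n-1}+2^{-n-1}\varepsilon$. Then $w_n\rightsquigarrow u$ and $w_n\le u_n+\varepsilon/2$ everywhere. Take $w=w_n$ with $n$ large. ∎

**Remark 3.4.** The duality between locally convex envelopes and martingales confined to a domain is known; see Stolyarov and Zatitskiy [16]. Theorem 3.3 supplies what is needed here in addition: one smooth scalar-noise feedback that works for all initial states in $S$ and all volatilities, with a smooth supersolution.

To *execute* a move on an interval $I=[t_0,t_1]$, put
$$
a=\int_Ik^2,\qquad s(t)=\frac1a\int_{t_0}^tk^2,\qquad g(x,t)=a^{-1/2}\sigma(x,s(t)). \tag{4}
$$
By (3), the function $\hat v(x,t)=v(x,s(t))$ satisfies $\hat v_t+G(k^2g^\top\nabla^2\hat v\,g)\le0$. If $a$ is large enough, then $g$ is bounded by $1$ and is $1$-Lipschitz in $x$. When $\kappa=\infty$, (2) lets us execute any move with these bounds on an arbitrarily short interval.

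Such intervals may be very far apart, so we also need a way to hold the state near $Z$ between them. Put $D'=\mathbb B(0,R+1)$.

**Proposition 3.5 (Holding).** *Let $Y\subset\operatorname{int}D$ be nonempty and compact, and let $0<\delta'\le\delta$. There are smooth vector fields $F,\Sigma$, bounded smooth functions $W,\widetilde W\ge0$, and $\mu>0$ with the following properties, where $\mathcal Au=F\cdot\nabla u+G(\Sigma^\top\nabla^2u\,\Sigma)$.*

1. *$F$ and $\Sigma$ are $1$-Lipschitz, $|F(0)|\le1$, $|\Sigma|\le1$, and $\Sigma$ is supported in $\operatorname{int}D$.*
2. *For $|x|\ge R$ we have $x\cdot F\le0$, $x\cdot\nabla W\ge0$ and $x\cdot\nabla\widetilde W\ge0$.*
3. *$W=0$ on $Y^{3\delta}$, $W\ge1$ outside $Y^{5\delta}$, and $\widetilde W\ge1$ outside $Y^{\delta'}$.*
4. *$\mathcal AW\le0$ and $\mathcal A\widetilde W\le0$ everywhere. Moreover, $\mathcal AW\le-1$ on $D'\setminus Y^{5\delta}$, and $\mathcal A\widetilde W\le-\mu\widetilde W$ on $D'$.*

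The proof is in Appendix 7.2.

## 4. Limit Sets and the Sharp Invariance Principle

Under a fixed $Q\in\mathcal Q$, write $dx=b(t)\,dt+dN$, where $N$ is a continuous local martingale. By Assumption 2.1, each ball has a constant $L$ such that
$$
|b(t)|\le L,\qquad d\,\mathrm{tr}\langle N\rangle\le Lk(t)^2\,dt\qquad\text{while }x(t)\text{ is in that ball}. \tag{5}
$$

### 4.1 Proof of Theorem 1.1, part 1

We use convex test functions, as in the theory of martingales on manifolds [4]. Fix $Q$, and let $\varphi\in C^2$ have compact support disjoint from $Z$. Itô's formula gives
$$
\varphi(x(t))=\varphi(x_0)+\int_0^t\nabla\varphi\cdot b\,ds+M(t)+J(t),\qquad J(t)=\frac12\int_0^t\mathrm{tr}\big(\nabla^2\varphi\,d\langle N\rangle\big),
$$
where $M$ is a continuous local martingale. The drift integral converges by (5) and Lemma 2.3.

Consider the event that $\nabla^2\varphi(x(t))$ is positive semidefinite for all large $t$. On this event $J$ is eventually nondecreasing, so $M$ is bounded above. A continuous local martingale converges almost surely on the event where it is bounded above [15, Chapter V]. Hence $J$ is bounded and converges too. So $\varphi(x(t))$ converges, and its limit is zero by Lemma 2.3. We have shown that, almost surely,
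$$
\text{if }\varphi\text{ is convex near every point of }\Lambda,\text{ then }\varphi=0\text{ on }\Lambda. \tag{6}
$$

For rational $q$ and $\rho>0$ with $\mathbb B(q,3\rho)\cap Z=\emptyset$, fix a smooth cutoff $\chi_{q,\rho}$ that equals $1$ on $\mathbb B(q,2\rho)$ and is supported in $\mathbb B(q,3\rho)$. Almost surely, (6) holds for all the countably many functions $\varphi=\chi_{q,\rho}\,(\ell^+)^3$, where $\ell$ is affine with rational coefficients.

Suppose that $p\notin Z$ is a locally extreme point of $\Lambda$. Take $r$ as in the definition, and so small that $\mathbb B(p,r)\cap Z=\emptyset$. Choose rational $q,\rho$ with $|p-q|<\rho<r/4$. The compact set
$$
S=\Lambda\cap\{x:\rho\le|x-q|\le3\rho\}
$$
lies in $\mathbb B(p,r)\setminus\{p\}$, so $p\notin\operatorname{conv}S$. There is therefore a rational affine $\ell$ with $\ell(p)>0$ and $\ell<0$ on $S$.

The corresponding $\varphi$ equals $(\ell^+)^3$ near points with $|x-q|<\rho$, and vanishes near all other points of $\Lambda$. It is thus convex near every point of $\Lambda$. But $\varphi(p)>0$, which contradicts (6). ∎

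### 4.2 Proof of Theorem 1.1, part 2

Put $Y=K\cap Z$. It contains all locally extreme points of $K$, and is nonempty by Lemma 2.4. Choose $R$ with $K^1\subset\operatorname{int}D$.

**Step 1: scattering moves.** Choose a sequence $(y_n)$ in $K$ with every tail dense in $K$. Fix $n$ and put $\delta=1/(5n)$. The open set $U=\{\mathrm{dist}(\cdot,K)<2\delta\}$ is connected. Apply Theorem 3.3 to a smooth $u$ with values in $[0,1]$ such that $u(y_n)=0$ and $u=1$ outside $\mathbb B(y_n,\delta)$.

A locally convex function that attains its maximum on a connected open set is constant. Since $\psi\le1$ and $\psi(y_n)=0$, we get $\psi<1$ throughout $U$. Hence there are $c_n\in(0,1)$ and a move in $U$ with
$$
v(\cdot,0)\le1-c_n\ \text{ on }K^\delta,\qquad v(\cdot,1)=1\ \text{ outside }\mathbb B(y_n,\delta). \tag{7}
$$

Choose $N_n$ with $(1-c_n)^{N_n}\le2^{-n}$. The system will run in *cycles*, grouped into consecutive *blocks*. Block $n$ consists of $N_n$ cycles, each with scale $1/(5n)$ and with this scattering move. Number all cycles by $i=1,2,\dots$. Write $\delta_i$ for their scales, and put $p_i=2^{-i}$.

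**Step 2: return moves.** Apply Proposition 3.5 with $(\delta,\delta')=(\delta_i,\delta_{i+1})$, and give its objects the index $i$. Put $L_i=\sup W_i\ge1$ and $M_i=2L_i+2$.

Take a smooth $u_i$ with values in $[0,1]$ that equals $0$ on $Y^{2\delta_i}$ and $1$ outside $Y^{3\delta_i}$. Then $W_i\le L_iu_i$. Apply Theorem 3.3 to $u_i$ in $U=\{\mathrm{dist}(\cdot,K)<3\delta_i\}$.

For $|z|\le2\delta_i$, the function $\psi(\cdot+z)$ is locally convex near $K$ and vanishes on $Y$. By Lemma 2.4 it vanishes on $K$. Thus $\psi=0$ on $K^{2\delta_i}$, and there is a move $(\sigma_i,v_i)$ in $U$ with
$$
v_i(\cdot,1)=u_i,\qquad v_i(\cdot,0)\le2,\qquad v_i(\cdot,0)\le p_i/L_i\ \text{ on }K^{2\delta_i}.
$$

**Step 3: the system.** Let $\zeta$ be smooth with values in $[0,1]$, equal to $0$ on $[0,R]$ and to $1$ on $[R+1,\infty)$. Put $f_0(x)=-\zeta(|x|)x$. We set $h=0$, and unless stated otherwise $f=f_0$ and $g=0$.

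Cycle $i$ has three phases. In each we also define a function $\Phi(x,t)\ge0$.

- *Scattering.* Execute the scattering move. Choose a smooth $\vartheta_i$ with $\vartheta_i(z)=3p_i$ for $z\le2p_i$, and $z\le\vartheta_i(z)\le z+3p_i$ for $z\ge0$. Put
$$\Phi=\vartheta_i\big(p_i+L_iv_i(x,0)\big).$$
Then $\Phi=3p_i$ on $K^{2\delta_i}$, and $\Phi\le M_i$ everywhere.

- *Return.* Execute $(\sigma_i,v_i)$, and put $\Phi=p_i+L_iv_i(x,s(t))$.

- *Holding.* Put
$$f=f_0+\beta(t)^2F_i,\qquad g=\frac{\beta(t)}{k(t)}\Sigma_i,\qquad \Phi=W_i+A(t)\widetilde W_i.$$
The smooth cutoff $\beta\in[0,1]$ vanishes at the ends of the phase, and equals $1$ except on two short end intervals. The smooth function $A$ is constant on those end intervals. It rises from $p_i/\sup\widetilde W_i$ to $M_{i+1}$, with
$$0\le A'\le\min\{\mu_iA,\ 1/\sup\widetilde W_i\}.$$
Such an $A$ exists on every sufficiently long holding phase.

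Consecutive phases are separated by short transition intervals.

We schedule the phases inductively using (2). The two moves of cycle $i$ are executed inside one interval of length at most $p_i$, on which $\int k^2$ is so large that $g$ is bounded by $1$ and is $1$-Lipschitz. The holding phase lasts until $A$ has finished rising and a suitable interval for cycle $i+1$ has arrived. The resulting coefficients satisfy Assumption 2.1.

Let $E$ be the set of all times other than holding times with $\beta=1$. We take the transitions and end intervals so short that $E$ has finite measure.

**Step 4: the Lyapunov function.** Put $V_0(x)=((|x|-R)^+)^3$ and $q_i=3\sum_{j>i}p_j$. In the phases of cycle $i$, define
$$
V=V_0+\Phi+q_i.
$$

At each transition, the old value of $V$ is pointwise at least the new one:

- From scattering to return, this holds because $\vartheta_i(z)\ge z$.
- From return to holding, it holds because $L_iu_i\ge W_i$ and initially $A\widetilde W_i\le p_i$.
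- From holding to the next scattering, it holds because $M_{i+1}\widetilde W_i+3p_{i+1}$ is at least $3p_{i+1}$ on $Y^{\delta_{i+1}}$ and at least $M_{i+1}$ elsewhere.

On each transition, interpolate smoothly and monotonically between the two values. Before the first cycle, keep $V$ constant in time. Then $V\in C^{2,1}$ and $V\ge V_0$.

Write $V_1=V-V_0$. The noise is supported in $\operatorname{int}D$, where $V_0=0$, so
$$
\mathcal LV=f\cdot\nabla V_0+f_0\cdot\nabla V_1+\Big[\partial_tV_1+(f-f_0)\cdot\nabla V_1+G(k^2g^\top\nabla^2V_1\,g)\Big].
$$
The first term is nonpositive, and is at most $-3$ outside $D'$. The second is nonpositive because $V_1$ is radially nondecreasing outside $D$.

The bracket vanishes during scattering, since $\Phi$ is then independent of time and constant near the support of the noise. It is nonpositive at all other times in $E$, by (3), by the monotone interpolation, or by Proposition 3.5. For $t\notin E$ it equals
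$$
\mathcal A_iW_i+A\,\mathcal A_i\widetilde W_i+A'\widetilde W_i .
$$
This is at most $1$ everywhere, and at most $\mathcal A_iW_i$ on $D'$.

Put $r(t)=5\delta_i$ from the start of cycle $i$ to the start of the next, and $r(t)=1$ before the first cycle. We have proved that
$$
\mathcal LV\le0\ \text{ everywhere},\qquad \mathcal LV\le-1\ \text{ if }t\notin E\text{ and }\mathrm{dist}(x,Y)>r(t). \tag{8}
$$
The function $r$ takes each value $1/n$ on a bounded interval. So there is a continuous nondecreasing $\varrho:\mathbb R_+\to[0,1]$, vanishing exactly at $0$, with $\varrho(r(t))\le e^{-t}$. Put $\eta=\varrho(\mathrm{dist}(\cdot,Z))$. Its kernel is $Z$. Since $Y\subset Z$, (8) gives
$$
\mathcal LV\le1_E(t)+e^{-t}-\eta(x).
$$
The system is therefore admissible.

**Step 5: the limit set.** Fix $x_0$ and $Q$. Outside $D'$ there is no noise and $x\cdot f\le-|x|^2$. Hence the solution stays in $D'$ after a deterministic time. We consider only the cycles that begin after that time.

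Call cycle $i$ *good* if it starts in $Y^{\delta_i}$. During holding phase $i$, the process $A(t)\widetilde W_i(x(t))$ is a nonnegative supermartingale that starts at or below $p_i$. Its final value is at least $1$ if the state is outside $Y^{\delta_{i+1}}$. Points of $D$ do not move during transitions. So cycle $i+1$ is good with probability at least $1-p_i$. By the Borel–Cantelli lemma, all but finitely many cycles are good.

A good cycle stays in $K^{3\delta_i}$ during its two moves, since the coefficients vanish near the boundary of that set. From its start to the end of its holding phase, $V-q_i$ is a nonnegative supermartingale starting at $3p_i$. During holding, $V-q_i\ge1$ outside $Y^{5\delta_i}$. By the maximal inequality, the probability that cycle $i$ is good and leaves $K^{5\delta_i}$ is at most $3p_i$. Hence $\Lambda\subset K$ almost surely.

By (7), the scattering phase of a good cycle in block $n$ ends in $\mathbb B(y_n,1/(5n))$ with conditional probability at least $c_n$. The probability that all cycles of block $n$ are good and all miss this ball is at most $(1-c_n)^{N_n}\le2^{-n}$. Thus the ball is visited in block $n$ for all large $n$. Every tail of $(y_n)$ is dense in $K$, so $K\subset\Lambda$ almost surely. ∎

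### 4.3 Proof of Theorem 1.2

**Sufficiency.** Fix $Q$, and rational $p$ and $r>0$ with $\mathbb B(p,3r)\cap Z=\emptyset$. Let $L$ be the constant in (5) for this ball. Choose $T>0$ with $LT<r$, and put $C=L\sup_t\int_t^{t+T}k^2<\infty$.

Let $\tau_1$ be the first time at which $x$ is in $\mathbb B(p,r)$, and let $\tau_{n+1}$ be the first such time at or after $\tau_n+T$. On $\{\tau_n<\infty\}$, let $X(s)=N(\tau_n+s)-N(\tau_n)$, stopped when $|X|=r$ or $s=T$. Until this stop, $x$ remains in $\mathbb B(p,3r)$, so $\mathrm{tr}\langle X\rangle\le C$. Let $E_n$ be the event that $\tau_n<\infty$ and $|X|$ never reaches $r$.

If $\kappa=0$, take $T$ so small that $C\le r^2/2$. Chebyshev's inequality gives $Q(E_n\mid\mathscr F_{\tau_n})\ge1/2$ on $\{\tau_n<\infty\}$.

If $d=1$ and $\kappa<\infty$, use the bounded martingale
$$
\cos\Big(\frac{\pi X}{2r}\Big)\exp\Big(\frac{\pi^2\langle X\rangle}{8r^2}\Big).
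$$
It starts at $1$, and ends at $0$ outside $E_n$. Hence $Q(E_n\mid\mathscr F_{\tau_n})\ge\exp(-\pi^2C/(8r^2))$ on $\{\tau_n<\infty\}$.

In both cases, Lévy's conditional Borel–Cantelli lemma shows that, almost surely, infinitely many $E_n$ occur if all $\tau_n$ are finite. Each $E_n$ gives a stay of length $T$ in $\mathbb B(p,3r)$, so this contradicts Lemma 2.3. Thus $x$ eventually avoids $\mathbb B(p,r)$. The interiors of these countably many balls cover $\mathbb R^d\setminus Z$, so $\Lambda\subset Z$.

**Necessity for $d=1$.** If $\kappa=\infty$, apply Theorem 1.1 with $Z=\{-1,1\}$ and $K=[-1,1]$.

**Necessity for $d\ge2$.** Let $\kappa>0$. It suffices to treat $d=2$: extra coordinates $y$ can obey $\dot y=-y$, with $|y|^2$ added to $V$. Write $\rho=|x|^2$ and $x^\perp=(-x_2,x_1)$.

By (2), there are $a>0$ and intervals $I_n$ of length at most $2^{-n}$, separated by gaps of length at least $3$, with $\int_{I_n}k^2=a$. On each $I_n$, define $s(t)$ by (4). Choose the following functions:

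- smooth $\beta_0,\beta_1,\beta_2$ supported in $(0,\frac13)$, $(\frac13,\frac23)$, $(\frac23,1)$ respectively, with $\int\beta_j^2=1$;
- a smooth $\chi_1$ supported in $(4,10)$ and equal to $1$ on $[5,9]$;
- a smooth $\chi_2$ supported in $(-1,10)$ and equal to $1$ on $[0,7]$;
- a continuous $\nu:\mathbb R_+\to[0,1]$ that vanishes on every $I_n$ and equals $1$ outside their $2^{-n}$-neighborhoods.

Put $h=0$ and $f=\nu(t)(8-\rho)x$. Outside the intervals $I_n$ put $g=0$, and on them put
$$
g=\frac1{\underline\sigma\sqrt a}\Big(10\,\beta_1(s)\chi_1(\rho)\frac x{|x|}+2\,\beta_2(s)\chi_2(\rho)\,x^\perp\Big).
$$
Assumption 2.1 holds. The radial term will carry the state into the annulus $5<\rho<6$, and the tangential term will expel it.

Let $W$ be smooth and nonincreasing, with $W'$ supported in $[4,7]$, $W'=-1$ on $[5,6]$, and $W(7)=0$. Put $\alpha(t)=3\int_0^{s(t)}(\beta_0^2-\beta_2^2)$ on $I_n$, and $\alpha=0$ elsewhere. Define
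$$
V=W(\rho+\alpha(t))+((\rho-10)^+)^3,\qquad \eta=\big((\rho-5)(6-\rho)\big)^+ .
$$
We check the Lyapunov inequality in four cases.

- If $t\in I_n$ and $s\le\frac13$, then $\mathcal LV=W'\alpha'\le0$.
- If $t\in I_n$ and $\frac13\le s\le\frac23$, then $\alpha=3$ and $V$ vanishes near the support of the noise. So $\mathcal LV=0$.
- If $t\in I_n$ and $s\ge\frac23$, then $1\le\rho\le7$ wherever $W'(\rho+\alpha)\ne0$. Since $x\cdot x^\perp=0$,
$$\mathcal LV=a^{-1}k^2\beta_2^2\,(4\rho-3)\,W'(\rho+\alpha)\le0.$$
- At all other times, $\mathcal LV=2\nu\rho(8-\rho)\big(W'(\rho)+3((\rho-10)^+)^2\big)\le-\nu\eta$.

Hence $\mathcal LV\le1_{\{\nu<1\}}(t)-\eta(x)$, and the system is admissible.

Start with $\rho=8$, and fix $Q$. The tangential noise can only increase $\rho$, so $\rho$ remains in $[4,10]$. In each gap, $|\rho-8|$ contracts by a factor of at most $e^{-8}$. Thus $2.8\le|x|\le2.9$ at the start of every $I_n$.

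During the radial phase, $|x|$ is a martingale. Stop it when it leaves $(\sqrt{5.5},3)$. Its displacement is at most $1$, while its quadratic variation is at least $100$ if it does not leave. So it fails to leave with conditional probability at most $0.01$.

The stopped value of $3-|x|$ lies in $[0,1]$, has conditional mean at least $0.1$, and vanishes on exit at $3$. Therefore $\rho$ reaches $5.5$ in $I_n$ with conditional probability at least $0.09$. By Lévy's lemma, this happens for infinitely many $n$. So $\Lambda\not\subset Z$ q.s. ∎

### 4.4 Two consequences

**Corollary 4.1.** *Every admissible system satisfies $\Lambda\subset\operatorname{conv}Z$ q.s. If $\kappa=\infty$ and $Z$ is nonempty and closed, then $\Lambda\subset Z$ q.s. holds for all admissible systems with gain $k$ and kernel $Z$ if and only if $Z$ is convex.*

**Proof.** The extreme points of $\operatorname{conv}\Lambda$ are locally extreme points of $\Lambda$, so they lie in $Z$. This gives the inclusion. If $Z$ is not convex, apply Theorem 1.1 to a segment that has its endpoints in $Z$ and is not contained in $Z$. ∎

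In particular, convergence to a single equilibrium or to a synchronization subspace needs no bound on the gain.

A gain enlarges both the size and the Lipschitz constant of the noise. If the Lipschitz constants stay uniform in time, the bound on $g$ assumed in [14] can be deleted.

**Corollary 4.2.** *Let $k\equiv1$. Suppose that Assumptions 2.1 and 2.2 hold, except for the boundedness of $g$. Then $\Lambda\subset Z$ q.s.*

**Proof.** Put $\tilde k(t)=1+|g(0,t)|$. The system is admissible with gain $\tilde k$ and diffusion coefficient $g/\tilde k$. By Theorem 1.2, it suffices to show that $\tilde k$ has concentration zero.

Suppose not. Then (2) gives disjoint intervals $I_n$ of length at most $2^{-n}$ with $\inf_n\int_{I_n}|g(0,t)|^2dt>0$. Take a Wiener law $Q\in\mathcal Q$. The vectors $\int_{I_n}g(0,t)\,dB$ are independent centered Gaussians whose second moments are bounded below. They are therefore almost surely unbounded.

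The rest of the increment of $x$ over $I_n$, stopped on leaving a fixed ball, has second moment $O(2^{-n})$. So it tends to zero almost surely on the event that $x$ is bounded. The increments of $x$ are then unbounded, which contradicts Lemma 2.3. ∎

## 5. Illustrative Examples: What a Growing Gain Can Produce

**Example 5.1.** Let $k$ be $C^1$, nondecreasing and unbounded, with $k'/k$ bounded. One may take $k(t)=\log(e+t)$. Consider
$$
dx=-\frac{k'(t)}{k(t)}\,x\,dt+k(t)(1-x^2)^+\,dB,\qquad |x_0|\le1 .
$$
Choose $0\le\phi\in C_c^\infty(\mathbb R)$ with $\phi=2-x^2$ on $[-1,1]$. For $V=\phi(x)/k^2+((|x|-1)^+)^3$, we have
$$
\mathcal LV\le\sup_x|x\phi'(x)|\,\frac{k'}{k^3}-\underline\sigma^2\big((1-x^2)^+\big)^2 .
$$
Since $k'/k^3$ is integrable, the system is admissible with $Z=\{|x|\ge1\}$.

The solution stays in $[-1,1]$. By Theorem 1.1, $\Lambda$ is $\{1\}$, $\{-1\}$ or $[-1,1]$. In the first two cases, the continuous local martingale $x(t)+\int_0^t(k'/k)x\,ds$ would tend to $+\infty$ or $-\infty$, which has probability zero. Hence $\Lambda=[-1,1]$ q.s.

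**Example 5.2.** Let $\kappa=\infty$, and let $Z$ be the three vertices of a triangle. Possible limit sets include the filled triangle, its boundary, and the three segments joining an interior point to the vertices. A circular arc that joins two vertices inside the triangle is impossible, because all its points are locally extreme. So Theorem 1.1 is strictly finer than the inclusion $\Lambda\subset\operatorname{conv}Z$.

**Example 5.3.** Let $\kappa=\infty$, and let $K\subset\mathbb R^3$ be a compact connected embedded minimal surface with boundary $Z$. The coordinate functions are harmonic on $K$. Each interior point therefore lies in the convex hull of the boundary of any small disc around it in $K$, and is not locally extreme. Thus $K$ is the limit set of an admissible system with kernel $Z$. For instance, a dissipation that vanishes only on two circles can leave a whole catenoid band as the limit set.

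## 6. Conclusion

We have found the exact range of noise gains for which the invariance principle of [14] holds, and this range depends on the dimension. For arbitrary gains, the Lyapunov inequality still places the locally extreme points of the limit set in $Z$. When $\kappa=\infty$, nothing more about the limit set follows from admissibility and the kernel.

Two questions remain open. For $d\ge2$ and $0<\kappa<\infty$, we proved that the principle fails but did not classify the limit sets. Also, Theorem 1.1 prescribes only the kernel of $\eta$, and the function we construct may be very flat near $Z$. We do not know the classification when $\eta$ itself is prescribed.

## 7. Appendix

### 7.1 Proof of Proposition 3.2

We first show that a move can raise a function wherever it is strictly concave along $e$.

**Lemma 7.1.** *Let $w,u\in\mathcal C$ be smooth. If $\{u\ge w\}$ is a compact subset of $O=U\cap\{w_{ee}<0,\ u_{ee}<0\}$, then $w\rightsquigarrow u$.*

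**Proof.** Choose $\beta\in C_c^\infty(0,1)$ with $\int\beta^2=1$, and $\phi\in C_c^\infty(O)$. Put $v=w+(u-w)\int_0^s\beta^2$ and $\sigma=\beta(s)\phi(x)e$. The left side of (3) is
$$
\beta^2\big(u-w+\tfrac12\underline\sigma^2\phi^2v_{ee}\big).
$$
It is nonpositive once $\phi$ is large enough on $\{u\ge w\}$. ∎

**Proof of Proposition 3.2.** Write $T=T_{C,e}$, $L=\operatorname{diam}C$ and $\xi=e\cdot x$. We join $Tu$ to $u$ by a quadratic regularization in the spirit of Lasry and Lions [8]:
$$
u^\lambda=T(u+\lambda\xi^2)-\lambda\xi^2,\qquad\lambda\ge0 .
$$
Outside $C$ we have $u^\lambda=u$. In $C$,
$$
u^\lambda(x)=\min\big\{\theta u(a)+(1-\theta)u(b)+\lambda|x-a||x-b|\big\}, \tag{9}
$$
where $a,b$ lie on the chord through $x$, $\theta\in[0,1]$, and $x=\theta a+(1-\theta)b$. Thus $Tu=u^0\le u^\lambda\le u$, and $0\le u^{\lambda+\Delta}-u^\lambda\le\Delta L^2$ for $\Delta>0$. Also $u^\lambda=u$ for $\lambda\ge\lambda_*:=\sup|u_{ee}|$.

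If $u^\lambda(x)<u(x)$, let $(a,b)$ be the maximal open segment of the chord that contains $x$ and on which $u^\lambda<u$. The function $u^\lambda+\lambda\xi^2$ is affine there, and $u^\lambda=u$ at $a$ and $b$. This pair attains the minimum in (9), so
$$
u^{\lambda+\Delta}(x)-u^\lambda(x)\le\Delta|x-a||x-b| . \tag{10}
$$

Let a bar denote convolution along $e$ with a smooth probability density $\omega$ supported in $[-r,r]$. Take $r\le\varepsilon/(2L)$ so small that this changes $u$ and $Tu$ by at most $\varepsilon$, and that every $\bar u^\lambda$ lies in $\mathcal C$. Then choose $\Delta\in(0,1]$ with $\|\omega''\|_{L^1}\Delta L^2\le\varepsilon$. We claim that, for $\lambda\ge\varepsilon$,
$$
\bar u^{\lambda+\Delta}(x)-\bar u^\lambda(x)>\varepsilon\Delta\quad\Longrightarrow\quad x\in C,\quad \bar u^\lambda_{ee}(x)\le-\varepsilon,\quad \bar u^{\lambda+\Delta}_{ee}(x)\le-\varepsilon . \tag{11}
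$$

Indeed, some $x'=x+te$ with $|t|\le r$ satisfies $u^{\lambda+\Delta}(x')-u^\lambda(x')>\varepsilon\Delta$. By (10), both ends of its segment $(a,b)$ are at distance more than $\varepsilon/L\ge2r$ from $x'$. So $x$ lies in this segment, at distance more than $r$ from its ends. This gives $\bar u^\lambda_{ee}(x)=-2\lambda$. The choice of $\Delta$ then gives $\bar u^{\lambda+\Delta}_{ee}(x)\le-2\lambda+\varepsilon$, which proves (11).

Put $\lambda_j=\varepsilon+j\Delta$, and let $J$ be the first index with $\lambda_J\ge\lambda_*$. The functions $\bar u^{\lambda_j}$ and $\bar u^{\lambda_j}_{ee}$ are uniformly continuous. Mollifying in all variables therefore gives smooth $\tilde u_j\in\mathcal C$ with
$$
|\tilde u_j-\bar u^{\lambda_j}|\le\varepsilon\Delta/4,\qquad|(\tilde u_j)_{ee}-\bar u^{\lambda_j}_{ee}|\le\varepsilon/2 .
$$

Set $w_j=\tilde u_j+2\varepsilon\Delta(J-j)+2\varepsilon$. Wherever $w_{j+1}\ge w_j$, the hypothesis of (11) holds with $\lambda=\lambda_j$. Lemma 7.1 thus gives $w_j\rightsquigarrow w_{j+1}$. Since $w_J\ge u$, we obtain $w_0\rightsquigarrow u$.

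Finally, $J\Delta\le\lambda_*+1$, so $w_0\le Tu+(L^2+2\lambda_*+6)\varepsilon$. As $\varepsilon$ is arbitrary, the proposition follows. ∎

### 7.2 Proof of Proposition 3.5

We descend a smoothed squared distance to $Y$, and use the noise to leave its unwanted critical points.

Choose a finite set $P\subset Y$ with $Y\subset P^\delta$. Choose a unit vector $e$ such that $z\mapsto e\cdot z$ is injective on $P$. Then there is $c>0$ with $(e\cdot(z-z'))^2\ge c|z-z'|^2$ for all $z,z'\in P$. Put $d_P=\mathrm{dist}(\cdot,P)$ and
$$
H(x)=-\frac1\lambda\log\Big(\frac1{|P|}\sum_{z\in P}\exp(-\lambda|x-z|^2)\Big).
$$
Take $\lambda$ so large that $\lambda^{-1}\log|P|\le\delta'^2/4$ and $\lambda c\delta'^2>2$. Then
$$
d_P^2\le H\le d_P^2+\delta'^2/4 . \tag{12}
$$

Give $z\in P$ a probability proportional to $\exp(-\lambda|x-z|^2)$, and let $\bar z$ be the mean. Differentiation gives
$$
\nabla H=2(x-\bar z),\qquad\nabla^2H=2I-4\lambda\operatorname{Cov}(z).
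$$
So $\nabla H$ is globally Lipschitz, $x\cdot\nabla H\ge0$ for $|x|\ge R$, and all critical points lie in $\operatorname{conv}P\subset\operatorname{int}D$.

By Sard's theorem [11], choose regular values $a_1\in(17\delta^2,18\delta^2)$ and $a_2\in(\delta'^2/2,3\delta'^2/4)$ of $H$. Let $S$ be the compact set of critical points with $H\ge a_2$. At $x\in S$ we have $x=\bar z$, and (12) gives $d_P^2\ge\delta'^2/4$. With $z'$ an independent copy of $z$,
$$
\operatorname{Var}(e\cdot z)=\tfrac12\mathbb E(e\cdot(z-z'))^2\ge\tfrac c2\,\mathbb E|z-z'|^2=c\,\mathbb E|z-x|^2\ge c\delta'^2/4 .
$$
Hence $H_{ee}<0$ on $S$. Also $H_e=0$ and $H\notin\{a_1,a_2\}$ there. We can therefore choose a smooth $\phi$ that is positive on $S$ and has compact support in the open set
$$
\Big\{x\in\operatorname{int}D:\ H\ne a_j\ \text{ and }\ H_{ee}+\frac{H_e^2}{(H-a_j)^2}<0\ \text{ for }j=1,2\Big\}.
$$
Put $F=-\epsilon^2\nabla H$ and $\Sigma=\epsilon\phi e$, with $\epsilon>0$ so small that property 1 holds.

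Let $\theta(t)=\exp(-1/t)$ for $t>0$, and $\theta(t)=0$ otherwise. This function is smooth and bounded. For $t>0$ it satisfies $\theta'=\theta/t^2$ and $\theta''\le\theta'/t^2$. Put $\Psi_j=\theta(H-a_j)$. Then $\mathcal A\Psi_j=0$ on $\{H\le a_j\}$, while on $\{H>a_j\}$,
$$
\mathcal A\Psi_j\le\epsilon^2\theta'(H-a_j)\Big[-|\nabla H|^2+\phi^2\,G\Big(H_{ee}+\frac{H_e^2}{(H-a_j)^2}\Big)\Big].
$$

Read the second term in the bracket as zero outside the support of $\phi$. The bracket is then continuous and strictly negative on $\{H\ge a_j\}$, because both terms are nonpositive and the second is negative wherever the first vanishes. Thus $\mathcal A\Psi_j\le0$ everywhere. By compactness and $\theta'=\theta/t^2$, there is $\mu>0$ with $\mathcal A\Psi_j\le-\mu\Psi_j$ on $D'$ for $j=1,2$.

By (12), $H<17\delta^2$ on $Y^{3\delta}$, $H>25\delta^2$ outside $Y^{5\delta}$, and $H>\delta'^2$ outside $Y^{\delta'}$. So $\Psi_1$ vanishes on $Y^{3\delta}$ and is bounded away from zero outside $Y^{5\delta}$, while $\Psi_2$ is bounded away from zero outside $Y^{\delta'}$. Taking $W$ and $\widetilde W$ to be large multiples of $\Psi_1$ and $\Psi_2$ gives properties 2–4. ∎
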